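# Worst-Case Optimal Tracking of Smooth PV Generation in Networked Microgrids Using Online ADMM with a Leak

Claude

*Autonomous unpublished manuscript*

**Abstract**—The online alternating direction method of multipliers (ADMM) schedules networked microgrids with one iteration per time slot and no forecast of photovoltaic (PV) generation. We ask what this costs in terms of the smoothness of the PV signal itself. We assume convex costs, with network variables and optimal multipliers of bounded root-mean-square size per microgrid. Suppose that the $k$-th time differences of the PV outputs are at most $\delta$, where $k=1$ or $2$, and that the horizon is at least $\delta^{-3/(2k+2)}$. We show that adding a leak, tuned to $\delta$, makes the normalized tracking regret and constraint violation $O(\delta^{1/(k+1)})$ per slot. The bound involves no strong convexity, spectral gap, or path length of the optimal schedule. In the worst case over the feeder length, this order is optimal among all algorithms that communicate one hop per slot, even those given exact local forecasts $\delta^{-1/(k+1)}$ slots ahead. Without the leak, online ADMM has a polynomially worse worst-case rate for every constant penalty parameter.

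**Index Terms**—Networked microgrids, online ADMM, tracking regret, constraint violation, time-varying optimization, lower bounds.

## NOMENCLATURE

| Symbol | Description |
|---|---|
| $M$, $T$ | Numbers of microgrids and time slots |
| $w_i(t)$ | PV generation of microgrid $i$, scaled to $[0,1]$ |
| $p_i$ | Scheduled sum of PV generation and net purchase |
| $\alpha_i$, $\beta_i$ | Purchase and sale prices |
| $r_i=(x_i,y_i)$ | Private variables and local copies of line variables |
| $z$, $\lambda$ | Consensus variable and multiplier |
| $\Pi$ | Averaging of the two copies of each line variable |
| $\rho$, $\mu$ | Penalty parameter and leak |
| $S_1$, $S_2$ | First- and second-order variation of PV generation |

## I. INTRODUCTION

Networked microgrids must agree on line flows and voltages while their renewable generation keeps changing. Ma, Wang, Gupta, and Chen [1] proposed to do this with the online ADMM of [2]. Their scheme uses no PV forecast, and it performs a single ADMM iteration in each slot. Their tracking guarantee has the form $O(\sqrt T(1+P_T))$, where $P_T$ is the path length of the optimal flows and voltages.

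An operator does not observe $P_T$. Computing it requires solving the network problem in every slot, and its relation to the PV signal depends on the sensitivity of that problem (see [3] for DC optimal power flow). The operator does observe how quickly PV generation ramps and how quickly the ramp changes. It is therefore natural to ask what a forecast-free, one-iteration scheme achieves in these terms, and whether forecasting could do better.

In this paper, we answer both questions in the worst case over the network size. We assume convex costs, and network variables and optimal multipliers of bounded size per microgrid. Let the $k$-th differences of the PV outputs be at most a small number $\delta$, with $k\in\{1,2\}$, and let $T\ge\delta^{-3/(2k+2)}$. Performance is measured by the normalized sum of tracking regret and constraint violation. The contributions are threefold.

1. If the ADMM state is multiplied by $1-\delta^{1/(k+1)}$ after each iteration, the loss is $O(\delta^{1/(k+1)})$. The method thus benefits from small second differences although it never extrapolates a trend.
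2. On a feeder with $O(\delta^{-1/(k+1)})$ microgrids, every algorithm that communicates one hop per slot has loss $\Omega(\delta^{1/(k+1)})$ for some PV profile. This allows unlimited computation, unlimited message sizes, and exact local forecasts $\delta^{-1/(k+1)}$ slots ahead.
3. Without the leak, the worst-case loss of online ADMM is $\Omega(\delta^{3/7})$ for $k=1$ and $\Omega(\delta^{5/17})$ for $k=2$, for every constant penalty. A small penalty lets a PV ripple drive the iteration into resonance, and a large penalty makes the flows too slow.

Several earlier works treat related tracking problems. The optimal path-length regret in online convex optimization is of order $\sqrt{T(1+P_T)}$ [4]. The variation-budget rate of [5], for noisy gradients, corresponds to $\delta^{1/3}$ per slot when $k=1$. Implicit updates give regret linear in the variation of the losses [6]. Applied to our problem, these methods need a network-wide projection or proximal step in each slot, which is the inner loop that [1] avoids.

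Among one-iteration methods, the dynamic ADMM analysis in [7] uses strong convexity and the drift of the optimizer. Running averaged operators are analyzed in [8] through the drift of their fixed points. Higher-order differences appear in [9], [10], but they are differences of the comparator. A smooth PV profile need not give a smooth optimal schedule, because the active constraints change.

The leak itself is not new. It is Halpern's anchoring [11] with a constant weight, and anchoring is known to accelerate static fixed-point iterations [12]. It is also closely related to the primal-dual regularization of [13], used for time-varying optimal power flow in [14]. To our knowledge, the bound in second differences of the data, its optimality, and the separation from unmodified online ADMM are new.

Our proofs use the operator view of ADMM [15], a discrete energy estimate in the style of monotone evolution equations [16], and the delay argument of [17], [18]. The resonance excites the spiral motion of ADMM studied in [19].

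Section II formulates the problem. Section III gives the algorithm and its guarantee. Section IV gives the lower bounds, and Section V concludes. The proofs are in the appendices.

## II. PROBLEM FORMULATION

We use the model of [1]. Each of $M$ microgrids has loads, a micro turbine, and PV panels, and trades power with privately owned microgrids. The lines obey the linearized DistFlow equations. For every line, each of the two end microgrids keeps a copy of the real flow, the reactive flow, and the upstream voltage. Voltages are measured as deviations from the nominal value.

Microgrid $i$ chooses $r_i=(x_i,y_i)$, where $x_i$ contains its private setpoints, including $p_i$, and $y_i$ contains its copies. The choice lies in a compact polytope $\mathcal O_i$. This set encodes capacity limits, power balance, voltage relations, the voltage band, and bounds on the line flows. Let $\mathcal O=\prod_i\mathcal O_i$.

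Let $\mathcal Z$ be the subspace on which the two copies of every line variable agree. The orthogonal projection $\Pi$ onto $\mathcal Z$ takes one exchange between neighbors. We write $\Pi^\perp=I-\Pi$, and $\|\cdot\|$ is the Euclidean norm.

Counting sales as revenue, the cost of microgrid $i$ is
$$
C_i(p_i^g)+\alpha_i[p_i-w_i]^+-\beta_i[w_i-p_i]^+ ,
$$
where $C_i$ is the convex quadratic turbine cost and $\beta_i\le\alpha_i$. Put $\gamma_i=(\alpha_i-\beta_i)/2$ and $\gamma=\max_i\gamma_i$. Up to a term that depends only on $w$, the total cost is
$$
f(r,w)=f_0(r)+\sum_{i=1}^M\gamma_i|p_i-w_i|, \tag{1}
$$
with $f_0$ convex quadratic and separable over the microgrids. The optimal cost in a slot is
$$
f^*(w)=\min\{f(r,w): r\in\mathcal O,\ y\in\mathcal Z\}. \tag{2}
$$

The PV profile is $w(0),\dots,w(T)\in[0,1]^M$. For schedules $r^1,\dots,r^T\in\mathcal O$, the tracking regret and the constraint violation are
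$$
R(T)=\sum_{t=1}^T\big|f(r^t,w(t))-f^*(w(t))\big|,\qquad
R_c(T)=\sum_{t=1}^T\|\Pi^\perp y^t\|. \tag{3}
$$
The absolute value prevents an infeasible schedule from earning negative regret. To compare networks of different sizes, we use the normalized loss
$$
J(T)=\frac{R(T)}{MT}+\frac{R_c(T)}{\sqrt M\,T}. \tag{4}
$$

Let $\Delta_t=w(t)-w(t-1)$ for $1\le t\le T$, and let $\Delta_0=\Delta_{T+1}=0$. Define
$$
S_1=\sum_{t=1}^T\|\Delta_t\|,\qquad S_2=\sum_{t=0}^T\|\Delta_{t+1}-\Delta_t\|_1 .
$$
For $k\in\{1,2\}$, let $\mathcal W_k(\delta)$ be the set of profiles in which every $k$-th difference of every sequence $w_i(0),\dots,w_i(T)$ has absolute value at most $\delta$.

## III. ONLINE DISTRIBUTED ALGORITHM WITH A LEAK

### A. Leaky Online ADMM

Fix $\rho>0$ and $\mu\in[0,1)$, and start from $z^0=\lambda^0=0$. For $t=1,\dots,T$, compute
$$
\begin{aligned}
r^t&\in\arg\min_{r\in\mathcal O}\ f(r,w(t-1))+\langle\lambda^{t-1},y\rangle+\tfrac\rho2\|y-z^{t-1}\|^2,\\
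z^t&=(1-\mu)\,\Pi y^t,\\
\lambda^t&=(1-\mu)\big(\lambda^{t-1}+\rho\,\Pi^\perp y^t\big).
\end{aligned} \tag{5}
$$
The first step separates over the microgrids and uses only the latest measurement. For $\mu=0$, (5) is the online ADMM of [1]. The leak adds no communication.

Since $z^t\in\mathcal Z$ and $\lambda^t\in\mathcal Z^\perp$, the state is described by the single vector $s^t=z^t-\lambda^t/\rho$. Let $y(s,w)$ be the $y$-part of a minimizer of $f(r,w)+\frac\rho2\|y-s\|^2$ over $\mathcal O$. This part is unique. Define
$$
G_w(s)=\Pi y(s,w)+\Pi^\perp\big(s-y(s,w)\big).
$$
Then (5) reads $s^t=(1-\mu)G_{w(t-1)}(s^{t-1})$. Its residual is
$$
e^t:=s^{t-1}-G_{w(t-1)}(s^{t-1})=(z^{t-1}-\Pi y^t)+\Pi^\perp y^t, \tag{6}
$$
and the two terms on the right are orthogonal.

Each local step is a convex quadratic program. By its optimality conditions, the graph of $(s_i,w_i)\mapsto y_i$ is a finite union of polyhedra. An everywhere defined, single-valued map with such a graph is globally Lipschitz [20, Sec. 3D]. Hence
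$$
\|y(s,w)-y(s,w')\|\le L\|w-w'\|, \tag{7}
$$
where $L$ is the largest of the local constants. Each local constant depends only on $\rho$ and the data of one microgrid.

### B. Tracking Regret and Constraint Violation

**Assumption 1:** There are constants $E$ and $\Lambda$ such that:

1. $\|y\|\le E\sqrt M$ for all $r\in\mathcal O$.
2. For each $w=w(t)$, problem (2) has a solution $r^*$ and a multiplier $\lambda^*\in\mathcal Z^\perp$ with $\|\lambda^*\|\le\Lambda\sqrt M$. That is, $r^*$ minimizes $f(r,w)+\langle\lambda^*,y\rangle$ over $\mathcal O$.

Multipliers exist whenever (2) is feasible, since the constraints are polyhedral. The assumption names their size and places no restriction on how $r^*$ or $\lambda^*$ moves. Our bounds are uniform over any family of networks with common constants.

For fixed $w$, the map $G_w$ is firmly nonexpansive [15]. The next lemma extends this to two different PV vectors, using the joint convexity of (1) in $(r,w)$.

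**Lemma 3.1:** To each pair $(s,w)$ one can attach a vector $\eta\in\mathbb R^M$ with $\|\eta\|_\infty\le\gamma$ so that the following holds. For any two pairs, with $G=G_w(s)$ and $G'=G_{w'}(s')$,
$$
\|G-G'\|^2+\|(s-G)-(s'-G')\|^2\le\|s-s'\|^2+\frac2\rho\langle\eta-\eta',w-w'\rangle. \tag{8}
$$

The proof is in Appendix A. Along a trajectory, the last term of (8) can be summed by parts. This transfers a difference from the bounded sequence $\eta$ to the PV signal, which is how $S_2$ enters.

**Theorem 3.2:** Suppose that Assumption 1 holds and $0<\mu<1$. Put $D=\sqrt{M(E^2+\Lambda^2/\rho^2)}$ and
$$
B=\mu DT+\frac{D}{\sqrt\mu}+\min\left\{\frac{LS_1}{\mu},\ \sqrt{\frac{\gamma TS_2}{\rho\mu}}\right\}. \tag{9}
$$
Then iteration (5) satisfies
$$
R_c(T)\le\sum_{t=1}^T\|e^t\|\le B,\qquad
R(T)\le2\sqrt M\,\big[(\rho E+\Lambda)B+\gamma S_1\big]. \tag{10}
$$

**Corollary 3.3:** Suppose that Assumption 1 holds and $w\in\mathcal W_k(\delta)$, where $k\in\{1,2\}$ and $0<\delta<1$. If $T\ge\delta^{-3/(2k+2)}$ and $\mu=\delta^{1/(k+1)}$, then
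$$
J(T)\le K\delta^{1/(k+1)}.
$$
The constant $K$ depends only on $E,\Lambda,\gamma,\rho$ and, when $k=1$, on $L$.

Both results are proved in Appendix B. The violation measure of [1] also contains $\sum_t\|z^t-z^{t-1}\|$. By (5) and (6), this sum is at most $B+\mu E\sqrt M\,T\le2B$. The bound in $S_2$ does not use (7), so it also holds for general compact convex local sets, such as those of a conic DistFlow relaxation.

**Example 3.4:** Let a day be sampled in $T$ slots, so that $w_i(t)=\bar w_i(t/T)$ with $|\bar w_i''|\le A$ and $1\le A<T^2$. Corollary 3.3 applies with $k=2$ and $\delta=A/T^2$. Both $R(T)/M$ and $R_c(T)/\sqrt M$ are then $O((AT)^{1/3})$. The path-length guarantees of [1] and [4] are at least of order $\sqrt T$.

## IV. LOWER BOUNDS ON A TEST FEEDER

All lower bounds use one family of networks. In this section and its proofs, $c$ and $C$ denote positive absolute constants whose values may change.

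**Example 4.1 (test feeder):** Microgrids $1,\dots,M$ lie on a path. The lines have zero impedance and flow limit $1$, and the voltages and reactive powers are fixed. The flow on line $j$ has a copy $a_j\in[-1,1]$ at microgrid $j$ and a copy $b_j\in[-1,1]$ at microgrid $j+1$. Set $b_0=a_M=0$.

Each microgrid has load $1/2$ and no turbine, so $p_i=1/2+a_i-b_{i-1}$. Microgrid $M$ is a substation with $\alpha_M=\beta_M=0$. Prices are quoted relative to it, and $\alpha_i=1$, $\beta_i=-1$ for $i<M$. Writing $w_i=1/2+v_i$, with $v_M=0$, we obtain
$$
f(r,w)=\sum_{i<M}|a_i-b_{i-1}-v_i|. \tag{11}
$$

Every profile used below satisfies $|\sum_{i\le j}v_i|\le1$ for all $j$. These partial sums are then optimal flows, with $f^*=0$ and $\lambda^*=0$. Thus Assumption 1 holds with $E=\sqrt2$ and any $\Lambda\ge0$, and $\gamma=1$. There are only three types of local problem, so $L$ is an absolute constant when $\rho=1$. For that choice, the constant $K$ in Corollary 3.3 is absolute.

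### A. All One-Hop Algorithms

Call an algorithm *one-hop with look-ahead $H$* if each $r_i^t\in\mathcal O_i$ is a function of a shared random seed and of the values $w_j(u)$ with
$$
u\le t+H-\operatorname{dist}(i,j).
$$
This describes microgrids that know their own PV generation exactly $H$ slots ahead and pass everything they know one hop per slot. The algorithm may know the network, $T$, $k$, and $\delta$. Iteration (5) has $H=-1$.

**Theorem 4.2:** Let $k\in\{1,2\}$, $0<\delta<1$, and $T\ge6\delta^{-1/(k+1)}$. There is a test feeder with $M\le12\delta^{-1/(k+1)}$ on which every one-hop algorithm with look-ahead $H\le\delta^{-1/(k+1)}$ has
$$
\mathbb E\,J(T)\ge\frac{\delta^{1/(k+1)}}{140}
$$
for some profile in $\mathcal W_k(\delta)$.

The proof is in Appendix C. Consequently, for small $\delta$ and $T\ge\delta^{-3/(2k+2)}$, the minimax loss is $\Theta(\delta^{1/(k+1)})$ on any class of instances that has common constants $E,\Lambda,\gamma,L$ and contains Example 4.1.

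The worst case over the feeder length matters here. On a fixed network with $\delta\to0$, one can do better by relaying all measurements to every microgrid, at a cost that grows with the diameter.

### B. Online ADMM without the Leak

The next lemma shows that a small periodic PV signal can excite a much larger mismatch.

**Lemma 4.3 (resonance):** Let $\mu=0$, $M\ge3$, and $0<\kappa\le1/(3+\rho)$. On the test feeder there is a sinusoidal profile of amplitude at most $C\kappa/M^2$, lying in $\mathcal W_k(C\kappa/M^{k+2})$ for $k=1,2$, for which
$$
\frac{R_c(T)}{\sqrt M\,T}\ge\frac{c\kappa}{M}\qquad\text{for all }T\ge CM^2.
$$

For a fixed $\rho$ and long horizons, this gives a worst-case loss of order at least $\delta^{1/(k+2)}$. Increasing $\rho$ weakens the resonance, but it also slows the flows.

**Lemma 4.4 (slow response):** Let $\mu=0$, let $M$ be even, let $\tau\ge5$ be an integer, and let $\rho\ge200\max\{1,\tau/M\}$. On the test feeder there is a profile lying in $\mathcal W_k(5/(M\tau^k))$ for $k=1,2$, for which $J(T)\ge c/M$ for all $T\ge2\tau$.

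**Theorem 4.5:** Let $q_1=3/7$ and $q_2=5/17$. There are absolute constants $c,\delta_0>0$ with the following property. For $k\in\{1,2\}$, $0<\delta\le\delta_0$, $T\ge\delta^{-3/(2k+2)}$, and every $\rho>0$, there are a test feeder and a profile in $\mathcal W_k(\delta)$ on which (5) with $\mu=0$ has
$$
J(T)\ge c\,\delta^{q_k}.
$$

These results are proved in Appendix D. The penalty may depend on $\delta$ and $T$, so the choice $\rho\propto\sqrt T$ is covered. The feeder is chosen after $\rho$. We do not claim that the exponents $q_k$ are sharp.

**TABLE I.** Worst-case normalized loss for small $\delta$ and $T\ge\delta^{-3/(2k+2)}$

| Algorithm | $k=1$ | $k=2$ |
|---|---|---|
| Online ADMM, any constant penalty | $\Omega(\delta^{3/7})$ | $\Omega(\delta^{5/17})$ |
| Leaky online ADMM | $O(\delta^{1/2})$ | $O(\delta^{1/3})$ |
| Any one-hop algorithm, $H\le\delta^{-1/(k+1)}$ | $\Omega(\delta^{1/2})$ | $\Omega(\delta^{1/3})$ |

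## V. CONCLUSION

Under Assumption 1, one leaky ADMM iteration per slot attains the best worst-case order available to one-hop algorithms when the first or second differences of PV generation are bounded. In that worst case, which ranges over feeder lengths, short-range forecasts do not improve the order, and tuning a constant penalty cannot replace the leak. The leak does require an estimate of $\delta$. Choosing it adaptively from local data, and treating third and higher differences, are left open.

## APPENDIX A
## PROOF OF LEMMA 3.1

Let $r$ minimize $f(r,w)+\frac\rho2\|y-s\|^2$ over $\mathcal O$. By optimality, there are $\sigma_i\in\gamma_i\,\partial|\cdot|(p_i-w_i)$ such that
$$
f_0(r')-f_0(r)+\langle\sigma,p'-p\rangle+\rho\langle y-s,y'-y\rangle\ge0\qquad\text{for all }r'\in\mathcal O.
$$
Also,
$$
\gamma_i|p_i'-w_i'|\ge\gamma_i|p_i-w_i|+\sigma_i(p_i'-p_i)-\sigma_i(w_i'-w_i).
$$
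With $\eta=-\sigma$, we obtain for all $r'\in\mathcal O$ and all $w'$
$$
f(r',w')\ge f(r,w)+\rho\langle s-y,y'-y\rangle+\langle\eta,w'-w\rangle. \tag{12}
$$

Now take two pairs $(s,w)$ and $(s',w')$ with their minimizers. Put $u=y-y'$ and $\tilde u=(s-y)-(s'-y')$. Adding the two instances of (12) gives
$$
\rho\langle u,\tilde u\rangle+\langle\eta-\eta',w-w'\rangle\ge0. \tag{13}
$$
We have
$$
G-G'=\Pi u+\Pi^\perp\tilde u,\qquad (s-G)-(s'-G')=\Pi^\perp u+\Pi\tilde u.
$$
These two vectors have sum $s-s'$ and inner product $\langle u,\tilde u\rangle$. Expanding $\|s-s'\|^2$ and using (13) proves (8). ∎

## APPENDIX B
## PROOFS OF THEOREM 3.2 AND COROLLARY 3.3

Write $\theta=1-\mu$.

*Step 1: The residual is controlled by the step length.* Fix $w=w(t)$ and put $s^*=y^*-\lambda^*/\rho$. Assumption 1 gives $y(s^*,w)=y^*$, $G_w(s^*)=s^*$, and $\|s^*\|\le D$.

For any $s$, let $e=s-G_w(s)$ and $d=\theta G_w(s)-s$, so that $\theta e=-\mu s-d$. By (8) with $w'=w$, we have $\langle e,s-s^*\rangle\ge\|e\|^2$. Therefore
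$$
\theta\|e\|^2=-\mu\langle e,s\rangle-\langle e,d\rangle\le-\mu\|e\|^2+\mu D\|e\|+\|e\|\|d\|,
$$
which gives
$$
\|e\|\le\mu D+\|d\|. \tag{14}
$$
If $d=0$, then $e$ is a negative multiple of $s$. In that case $\langle s,s-s^*\rangle\le0$, and hence $\|s\|\le D$.

*Step 2: A comparison trajectory.* The map $\theta G_{w(0)}$ is a contraction. Let $\bar s^0$ be its fixed point, so $\|\bar s^0\|\le D$ by Step 1. For $1\le t\le T+1$, define
$$
\bar s^t=\theta G_{w(t-1)}(\bar s^{t-1}),\qquad d_t=\bar s^t-\bar s^{t-1}.
$$
Then $d_1=0$. Let $\eta_t$ be the vector attached to $(\bar s^t,w(t))$. Lemma 3.1 gives, for $1\le t\le T$,
$$
\|d_{t+1}\|^2\le\theta^2\Big(\|d_t\|^2+\frac2\rho\langle\eta_t-\eta_{t-1},\Delta_t\rangle\Big). \tag{15}
$$
Summation by parts yields
$$
\sum_{t=1}^T\langle\eta_t-\eta_{t-1},\Delta_t\rangle=\sum_{t=0}^T\langle\eta_t,\Delta_t-\Delta_{t+1}\rangle\le\gamma S_2.
$$
Sum (15), using $d_1=0$ and $1-\theta^2\ge2\mu\theta^2$. This gives
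$$
\sum_{t=1}^T\|d_t\|^2\le\frac{\gamma S_2}{\rho\mu},\qquad\text{so}\qquad
\sum_{t=1}^T\|d_t\|\le\sqrt{\frac{\gamma TS_2}{\rho\mu}}. \tag{16}
$$

Next, $\Pi-\Pi^\perp$ is an isometry, so (7) implies $\|G_w(s)-G_{w'}(s)\|\le L\|w-w'\|$. Thus $\|d_{t+1}\|\le\theta(\|d_t\|+L\|\Delta_t\|)$, and
$$
\sum_{t=1}^T\|d_t\|\le LS_1/\mu. \tag{17}
$$
Let $\bar e^t$ be the residual (6) of the comparison trajectory. By (14), (16), and (17),
$$
\sum_{t=1}^T\|\bar e^t\|\le B-D/\sqrt\mu.
$$

*Step 3: The initial state.* Put $h_t=s^t-\bar s^t$. Both trajectories use the same PV profile, so (8) gives
$$
\|h_t\|^2\le\theta^2\big(\|h_{t-1}\|^2-\|e^t-\bar e^t\|^2\big). \tag{18}
$$
Dividing by $\theta^{2t}$ and summing, we obtain
$$
\sum_t\theta^{-2(t-1)}\|e^t-\bar e^t\|^2\le\|h_0\|^2\le D^2.
$$
By the Cauchy–Schwarz inequality, $\sum_t\|e^t-\bar e^t\|\le D/\sqrt{1-\theta^2}\le D/\sqrt\mu$. Hence $\sum_t\|e^t\|\le B$, and (6) gives the bound on $R_c(T)$.

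*Step 4: The cost.* Let $g_t=f(r^t,w(t-1))-f^*(w(t-1))$, and let $(r^*,\lambda^*)$ correspond to $w(t-1)$. Put $\lambda^+=\lambda^{t-1}+\rho\Pi^\perp y^t$. By (12),
$$
\begin{aligned}
g_t&\le\rho\langle s^{t-1}-y^t,y^t-y^*\rangle\\
&=\rho\langle z^{t-1}-\Pi y^t,\Pi y^t-y^*\rangle-\frac1\rho\langle\lambda^+,\lambda^+-\lambda^{t-1}\rangle\\
&\le2\rho E\sqrt M\,\|e^t\|+\frac{\|\lambda^{t-1}\|^2-\|\lambda^t\|^2}{2\rho}.
\end{aligned}
$$
The last line uses $\|\lambda^t\|\le\|\lambda^+\|$. Since $\lambda^0=0$, it follows that $\sum_tg_t\le2\rho E\sqrt M\,B$.

The multiplier property gives
$$
g_t\ge-\langle\lambda^*,\Pi^\perp y^t\rangle\ge-\Lambda\sqrt M\|e^t\|.
$$
Because $|g_t|=g_t+2[-g_t]^+$, we conclude that $\sum_t|g_t|\le2(\rho E+\Lambda)\sqrt M\,B$. Replacing $w(t-1)$ by $w(t)$ changes each of $f(r^t,\cdot)$ and $f^*$ by at most $\gamma\sqrt M\|\Delta_t\|$. This proves (10). ∎

*Proof of Corollary 3.3.* The horizon condition is $T\ge\mu^{-3/2}$, so $D/\sqrt\mu\le\mu DT$.

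For $k=1$, we have $S_1\le\sqrt M\,T\mu^2$, and (9) and (10) give the claim.

For $k=2$, the mean of the $T$ increments of $w_i$ has absolute value at most $1/T$. Each increment is therefore at most $1/T+T\delta\le2T\delta$ in absolute value. Including the two boundary terms,
$$
S_2\le5MT\delta=5MT\mu^3.
$$
Moreover,
$$
\sum_{t=1}^T\|\Delta_t\|^2=\sum_{t=0}^T\langle w(t),\Delta_t-\Delta_{t+1}\rangle\le S_2,
$$
so $S_1\le\sqrt{TS_2}\le\sqrt{5M}\,T\mu$. Substituting these bounds in (9) and (10) gives the claim. ∎

## APPENDIX C
## PROOF OF THEOREM 4.2

On the test feeder, define the slot error
$$
\zeta_t=f(r^t,w(t))+\sum_j|a_j^t-b_j^t|.
$$
The identity
$$
a_j-\sum_{i\le j}v_i=\sum_{i\le j}(a_i-b_{i-1}-v_i)-\sum_{i<j}(a_i-b_i)
$$
shows that
$$
\Big|a_j^t-\sum_{i\le j}v_i(t)\Big|\le\zeta_t,\qquad
\Big|b_j^t-\sum_{i\le j}v_i(t)\Big|\le\zeta_t. \tag{19}
$$
Since $f^*=0$ and $\|\Pi^\perp y\|^2=\frac12\sum_j(a_j-b_j)^2$, we also have
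$$
\sum_{t=1}^T\zeta_t\le\sqrt2\,MT\,J(T). \tag{20}
$$

Let $n=\lceil(3/\delta)^{1/(k+1)}\rceil$ and $M=4n$. Then $H\le n\le3\delta^{-1/(k+1)}$ and $T\ge2n$. Draw independent uniform signs $\xi_0,\xi_1,\dots$. For $2nm\le t\le2n(m+1)$, set
$$
v_i(t)=\frac{\xi_m}{2n}\sin^2\frac{\pi t}{2n}\quad(i\le n),\qquad v_i(t)=0\quad(i>n).
$$
As a function of real $t$, each $v_i$ is continuously differentiable. Its derivative is bounded by $\pi/(4n^2)$ and has Lipschitz constant at most $\pi^2/(4n^3)$. Its $k$-th differences are thus at most $3/n^{k+1}\le\delta$.

The substation is at distance at least $3n$ from microgrids $1,\dots,n$. In a slot $t\le2n(m+1)$, it knows their PV values only up to time $t+H-3n\le2nm$. Hence $b_{M-1}^t$ is independent of $\xi_m$. For $2nm<t\le2n(m+1)$, (19) gives
$$
\mathbb E\zeta_t\ge\mathbb E\Big|b_{M-1}^t-\frac{\xi_m}2\sin^2\frac{\pi t}{2n}\Big|\ge\frac12\sin^2\frac{\pi t}{2n}.
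$$
Summing, $\mathbb E\sum_t\zeta_t\ge\frac n2\lfloor T/(2n)\rfloor\ge T/8$. By (20),
$$
\mathbb EJ(T)\ge\frac1{32\sqrt2\,n}\ge\frac{\delta^{1/(k+1)}}{140}.
$$
Some fixed sign sequence attains at least this average. ∎

## APPENDIX D
## PROOFS OF LEMMAS 4.3 AND 4.4 AND THEOREM 4.5

Let $\mu=0$. Write $z_j$ for the consensus value on line $j$. Write $\rho\ell_j$ and $-\rho\ell_j$ for the multipliers of $a_j$ and $b_j$. Then $\|s\|^2=2\sum_j(z_j^2+\ell_j^2)$.

The flows $(a,b)$ solve the first step of (5) if and only if there are numbers $\nu_i$, with $\nu_M=0$, such that
$$
\begin{gathered}
\rho\nu_i\in\partial|\cdot|(a_i-b_{i-1}-v_i)\quad(i<M),\\
a_j=\operatorname{clip}(z_j-\ell_j-\nu_j),\qquad b_j=\operatorname{clip}(z_j+\ell_j+\nu_{j+1}).
\end{gathered} \tag{21}
$$
Here clip is the projection onto $[-1,1]$. The remaining updates are
$$
z_j^+=\frac{a_j+b_j}2,\qquad \ell_j^+=\ell_j+\frac{a_j-b_j}2. \tag{22}
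$$

*Proof of Lemma 4.3.* We first construct an exact periodic trajectory. Put
$$
\omega=\frac{\pi}{4(M-1)},\quad \chi=\cos\omega,\quad
\phi_i=\cos(2\omega(i-1)),\quad F(t)=\frac\kappa\omega\cos\omega t,
$$
and define
$$
\begin{aligned}
\nu_i(t)&=\phi_i\,(F(t+1)-F(t)),\\
\bar z_j(t)&=\tfrac12(\phi_{j+1}-\phi_j)F(t),\\
\bar\ell_j(t)&=-\tfrac12\big(\nu_j(t-1)+\nu_{j+1}(t-1)\big).
\end{aligned}
$$
All three quantities have absolute value at most $\kappa$, and $\nu_M=0$.

Define $a_j$ and $b_j$ by the second line of (21), and set $v_i(t)=a_i-b_{i-1}$ for $i<M$. No clipping occurs, because $3\kappa\le1$. The first line of (21) holds because $\rho\kappa\le1$. Finally, (22) maps $(\bar z(t),\bar\ell(t))$ to $(\bar z(t+1),\bar\ell(t+1))$. This is therefore an ADMM trajectory for the profile $v$.

Use $\phi_{i+1}+\phi_{i-1}=2\phi_i\cos2\omega$ and $F(t+1)+F(t-1)=2\chi F(t)$. For $1<i<M$, they give
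$$
\begin{aligned}
v_i(t)&=-2\phi_i\big[F(t+1)-2\chi^2F(t)+\chi^2F(t-1)\big]\\
&=-2\phi_i(1-\chi)\big[F(t+1)-\chi F(t-1)\big].
\end{aligned}
$$
For $i=1$, the value is half of this expression.

We have $2(1-\chi)\le\omega^2$. The last bracket has amplitude at most $(2\sin\omega+1-\chi)\kappa/\omega\le3\kappa$. So $v_i$ is a sinusoid of frequency $\omega$ and amplitude at most $3\kappa\omega^2$, and its $k$-th differences are at most $3\kappa\omega^{k+2}$. Since $M\omega^2<1/2$, the profile meets the requirements of Example 4.1.

On this trajectory,
$$
a_j-b_j=2(1-\chi)(\phi_j+\phi_{j+1})F(t).
$$
Moreover, $\phi_j+\phi_{j+1}=2\chi\cos((2j-1)\omega)$. Pairing $j$ with $M-j$ shows that $\sum_j\cos^2((2j-1)\omega)=(M-1)/2$. Consequently,
$$
\|\Pi^\perp\bar y^{t+1}\|=2\chi(1-\chi)\sqrt{M-1}\,|F(t)|\ge c\kappa\omega\sqrt M\,|\cos\omega t|.
$$

The actual trajectory starts at $s^0=0$, while $\|\bar s^0\|^2\le4M\kappa^2$. Inequality (18) remains valid for $\theta=1$ and gives $\sum_t\|e^t-\bar e^t\|^2\le4M\kappa^2$. By (6) and the Cauchy–Schwarz inequality,
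$$
R_c(T)\ge c\kappa\omega\sqrt M\,T-2\kappa\sqrt{MT}.
$$
For $T\ge CM^2$, the second term is at most half of the first. ∎

*Proof of Lemma 4.4.* Take $v_i(t)=\psi(t)/M$ for $i<M$, where $\psi(t)=\sin^2(\pi t/(2\tau))$. The $k$-th differences are at most $5/(M\tau^k)$, and $\|v(t)\|_1\le1$.

Clipping is monotone and $1$-Lipschitz. By (21) and (22), $\ell_j^+$ is therefore a convex combination of $\ell_j$ and $-(\nu_j+\nu_{j+1})/2$. Thus $|\ell_j|\le1/\rho$ at all times.

When $v=0$, the state $s=0$ is a fixed point. Comparing with this pair in (8) gives $\|s^t\|^2\le\|s^{t-1}\|^2+4/\rho$. Hence
$$
\sum_j(z_j^{t+\tau})^2\le\sum_j(z_j^t)^2+\frac M{\rho^2}+\frac{2\tau}\rho<\sum_j(z_j^t)^2+0.02M. \tag{23}
$$

Let $t=2\tau m+u$ with $1\le u\le\tau/5$. Then $\psi(t)\le0.1$ and $\psi(t+\tau)\ge0.9$. Suppose that $\zeta_t$ and $\zeta_{t+\tau}$ are both at most $0.1$. By (19), $|z_j^t|\le0.2$ for every $j$, while $z_j^{t+\tau}\ge0.35$ on the $M/2$ lines with $j\ge M/2$. The sum of squares would then rise from at most $0.04M$ to more than $0.06M$, contradicting (23).

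Each period of $2\tau$ slots thus contains at least $\tau/10$ disjoint pairs of slots with total error above $0.1$. There are at least $T/(4\tau)$ full periods, so $\sum_t\zeta_t\ge T/400$. Inequality (20) completes the proof. ∎

*Proof of Theorem 4.5.* Put $\rho_0=\delta^{-1/7}$ for $k=1$ and $\rho_0=\delta^{-1/17}$ for $k=2$.

Suppose that $\rho\le\rho_0$. Apply Lemma 4.3 with $\kappa=1/(3+\rho_0)$ and $M=\lceil(C\kappa/\delta)^{1/(k+2)}\rceil$, so that the profile lies in $\mathcal W_k(\delta)$. The length $M$ has order $\delta^{-2/7}$ for $k=1$ and $\delta^{-4/17}$ for $k=2$. In both cases, $\kappa/M\ge c\delta^{q_k}$. For small $\delta$, we have $M\ge3$ and $CM^2\le\delta^{-3/(2k+2)}\le T$, because $4/7<3/4$ and $8/17<1/2$.

Suppose that $\rho>\rho_0$. Apply Lemma 4.4 with $M=2\lceil C\delta^{-q_k}\rceil$ and $\tau=\lfloor\rho_0M/200\rfloor$. Its conditions on $\rho$ and $\tau$ hold for small $\delta$. Since $\delta^{(k+1)q_k}\rho_0^{-k}=\delta$, a sufficiently large $C$ gives $5/(M\tau^k)\le\delta$. The number $\tau$ has order $\delta^{-4/7}$ for $k=1$ and $\delta^{-6/17}$ for $k=2$, so $2\tau\le T$ for small $\delta$. Therefore $J(T)\ge c/M\ge c\delta^{q_k}$. ∎
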